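# Optimal complexity of fixed point and common solution problems for asymptotically strict pseudocontractions with summable or polynomially decaying $k_n-1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be an asymptotically $\kappa$-strict pseudocontraction of a closed convex subset of a real Hilbert space, with known constants $\kappa<1$ and $k_n$. We prove that if $S$ has a fixed point and $k_n-1$ is summable or decays polynomially, then $N$ evaluations of $S$ yield a residual $O(1/N)$. This is the optimal order already for nonexpansive mappings. The result leads to a weakly convergent hybrid algorithm for common solutions of the fixed point problem, a generalized equilibrium problem, and a variational inequality with inverse-strongly monotone mappings. In the summable case, with a common solution within unit distance, the dimension-free worst-case number of evaluations of $S$ has exact order $\delta^{-4}+(\varepsilon\delta)^{-1}$. Here $\varepsilon$ is the tolerance for the fixed point residual, $\delta$ is the tolerance for the other two residuals, and $\varepsilon\le\delta\le1/30$. The lower bound holds for randomized algorithms.

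**Keywords:** asymptotically strict pseudocontraction; equilibrium problem; variational inequality; common solution; oracle complexity

## 1 Introduction

Asymptotically nonexpansive mappings [1] and asymptotically strict pseudocontractions [2] are defined by inequalities that become useful only for high powers of the mapping. The standard algorithms therefore apply $S^n$ at the $n$th step; see [3, 4]. Hao [5] combined such a step with a resolvent step and a projection step. Assuming $\sum(k_n-1)<\infty$, that paper obtains weak convergence to a common solution of a fixed point problem, a generalized equilibrium problem, and a variational inequality.

Powers are expensive. The quadratic iteration bound of Kohlenbach and Leuştean [6] for asymptotically nonexpansive mappings amounts to $O(\varepsilon^{-4})$ evaluations of $S$ for a residual $\varepsilon$. For a nonexpansive mapping, Halpern iteration needs only $O(\varepsilon^{-1})$ evaluations [7, 8], and this is optimal [9]. It is natural to ask whether the difference is caused by the algorithms or by the problem.

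We show that the answer depends on whether $S$ is coupled to other constraints. Suppose that $\kappa$ and $\{k_n\}$ are known and that $k_n-1$ is summable or decays polynomially. Our main result, Theorem 3.1, turns any point $x$, with $O(M)$ evaluations, into a point $u$ such that

$$\|u-x\|+M\|u-Su\|\le c\max_{j\le M}\|x-S^jx\|.$$

Hence a solvable fixed point problem costs $O(\varepsilon^{-1})$ evaluations for every $\kappa<1$. We do not know of an earlier bound of this order for this class. In contrast, under summability, adding one known linear equation raises the dimension-free worst-case cost to order $\varepsilon^{-4}$, and a suitably chosen iterate of the algorithm of [5] attains that order. Theorem 3.3 determines the trade-off between these extremes. Upper bounds with a trade-off between two tolerances were obtained for bilevel monotone variational inequalities in [10].

Several ideas come from earlier work. Repeated shrinking of orbits goes back to Goebel and Kirk [11], and comparison of resolvents with orbits to the theory of contraction semigroups [12]. Means of orbit segments are the tool of Baillon [13]. We also use the pairwise independence of random arithmetic progressions [14]; it allows us to shrink orbits when the Lipschitz constants of the powers are large. The lower bound uses a hidden chain of coordinates in the manner of [15, 16].

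Section 2 fixes the setting and proves the estimates for orbits. Section 3 contains the main theorems and their corollaries.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $S:C\to C$, we write $\operatorname{Fix}(S)$ for the fixed point set and put $D_n=I-S^n$. The mapping $S$ is an *asymptotically $\kappa$-strict pseudocontraction*, where $0\le\kappa<1$, if there are numbers $k_n\ge1$ with $k_n\to1$ and

$$\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|D_nx-D_ny\|^2,\quad \forall x,y\in C,\ n\ge1. \tag{2.1}$$

The case $\kappa=0$ gives the asymptotically nonexpansive mappings. Put

$$\theta=\frac{1-\kappa}{2},\qquad \mu_n=k_n-1,\qquad \sigma(t)=\sup_{N\ge t}\frac1N\sum_{n=1}^N\mu_n .$$

The function $\sigma$ is nonincreasing and tends to zero. For constants $\Theta,\gamma>0$, we consider the condition

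$$\mu_n\le\Theta\quad\text{and}\quad\sum_{j=n}^{2n-1}\mu_j\le\Theta n^{1-\gamma},\quad\forall n\ge1. \tag{H}$$

It holds if $\mu_n\le\Theta n^{-\gamma}$. It also holds, with $\gamma=1$, if $\sum\mu_n\le\Theta$.

An algorithm is given $\kappa$, $\{k_n\}$ and, where relevant, $\Theta$ and $\gamma$. It has access to $S$ only through exact values at points of $C$. Thus computing $Sx,\dots,S^nx$ takes $n$ *evaluations*. Vector operations are not counted.

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Let $A$ be such a mapping, and let $B:C\to H$ be $\beta$-inverse-strongly monotone. Let $F:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The common solution set is $\Omega=\operatorname{Fix}(S)\cap\mathrm{EP}(F,A)\cap\mathrm{VI}(C,B)$, where

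$$\begin{aligned}\mathrm{EP}(F,A)&=\{x\in C:F(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in C\},\\ \mathrm{VI}(C,B)&=\{x\in C:\langle Bx,y-x\rangle\ge0,\ \forall y\in C\}.\end{aligned}$$

**Lemma 2.1** [17, 18] *For $r>0$ and $x\in H$, there is exactly one $z=T_rx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive.*

**Lemma 2.2** [4] *If $S:C\to C$ is an asymptotically strict pseudocontraction, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

Put $U_A=T_\alpha(I-\alpha A)$ and $U_B=P_C(I-\beta B)$. Their fixed point sets are $\mathrm{EP}(F,A)$ and $\mathrm{VI}(C,B)$, respectively. We measure the error in these two problems by

$$\operatorname{res}(x)=\|x-U_Ax\|+\|x-U_Bx\|.$$

Each $U\in\{U_A,U_B\}$ is a composition of two firmly nonexpansive mappings. Hence it is nonexpansive and

$$\|Ux-p\|^2\le\|x-p\|^2-\tfrac12\|x-Ux\|^2,\quad\forall p\in\operatorname{Fix}(U). \tag{2.2}$$

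For the rest of this section, $S$ is an asymptotically $\kappa$-strict pseudocontraction. Neither (H) nor the existence of a fixed point is assumed. Fix $L\ge\theta^{-1}+\sup_nk_n$. The letter $c$ denotes positive constants that depend only on $L$ and may change from line to line, and $a\lesssim b$ means $a\le cb$.

Inequality (2.1) is equivalent to

$$\langle D_nx-D_ny,x-y\rangle\ge\theta\|D_nx-D_ny\|^2-\frac{\mu_n}{2}\|x-y\|^2. \tag{2.3}$$

It follows that $I-2\theta D_n$ is a $(1+\theta\mu_n)$-Lipschitz self-mapping of $C$, so all $D_n$ and $S^n$ are $L$-Lipschitz. Since $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$, we also have

$$\frac\theta2\|D_ny\|^2\le\langle D_ny,y-u\rangle+\|D_nu\|^2+\|D_nu\|\|y-u\|+\mu_n\|y-u\|^2. \tag{2.4}$$

The powers of $S$ commute, so

$$\|D_{i+j}x-D_jx\|=\|D_iS^jx\|\le L\|D_ix\|. \tag{2.5}$$

For real $t\ge0$, define the *orbit radius*

$$\rho(x,t)=\max_{0\le j\le t}\|D_jx\|.$$

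We use the following consequences of the Lipschitz bound and (2.5) without comment, $j,l,n$ being nonnegative integers:

$$\begin{gathered}\rho(y,t)\le\rho(x,t)+L\|x-y\|,\qquad\rho(S^jx,t)\le L\rho(x,t),\\ \|D_{ln}x\|\le lL\|D_nx\|,\qquad\rho(x,ln)\le lL\rho(x,n).\end{gathered}$$

Let $\mathcal I$ consist of $2n$ consecutive positive integers. For $j\le n$, average $\|D_jx\|\le\|D_{i+j}x\|+L\|D_ix\|$ over the first $n$ elements $i$ of $\mathcal I$. This gives

$$\rho(x,n)^2\lesssim\frac1{2n}\sum_{i\in\mathcal I}\|D_ix\|^2. \tag{2.6}$$

We also need resolvents. Let $D$ be one of the $D_m$, or an average of finitely many of them, and let $\mu$ be the corresponding average of the $\mu_m$. By convexity, $D$ satisfies (2.3) with $\mu$ in place of $\mu_n$. If $\lambda\ge1$ and $\lambda\mu\le1$, then

$$y\mapsto\frac{2\theta u+\lambda(y-2\theta Dy)}{2\theta+\lambda}\qquad(u\in C)$$

is a contraction of $C$ with constant $(\lambda+\theta)/(\lambda+2\theta)$. Its fixed point $J_\lambda u$ satisfies

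$$J_\lambda u+\lambda DJ_\lambda u=u,\qquad\|J_\lambda u-u\|\le2\lambda\|Du\|, \tag{2.7}$$

the inequality being a consequence of (2.3). For $0<\eta\le\frac12$, starting from $u$, at most $c\lambda\log(1/\eta)$ iterations give a point within $\eta\|J_\lambda u-u\|$ of $J_\lambda u$. We call this *relative accuracy* $\eta$. When $D=D_m$, we write $J^m_\lambda$.

The next lemma shows that resolvents move very slowly as long as the orbit stays bounded.

**Lemma 2.3** *There is an integer $Q\ge3$, depending only on $L$, with the following property. Let $\lambda\ge1$, and let $m,N$ be positive integers such that*

$$N\ge Q\lambda m,\qquad Q\lambda\mu_m\le1,\qquad Q\sigma(N)\le1. \tag{2.8}$$

*Then $\|J^m_\lambda u-u\|\lesssim(1+\log\lambda)^{1/300}\rho(u,N)$ for every $u\in C$.*

*Proof* Until $Q$ is fixed, the constants $c$ do not depend on it. Put $r=\rho(u,N)$ and $d(t)=\|J^m_tu-u\|$. Fix $t\ge Q$ with $t^{3/2}\le\lambda$, and let

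$$w=J^m_tu,\qquad d=d(t),\qquad w_j=S^jw,\qquad\bar w=\frac1N\sum_{j=1}^Nw_j.$$

For $j\le N$, we have $\|w_j-u\|\lesssim r+d$ and $\|D_mw_j\|\le Ld/t$.

Let $y=J^m_su$ with $s\in\{t,t^{3/2}\}$. By (2.3),

$$\begin{aligned}2\langle D_my,y-w_j\rangle&\ge2\langle D_mw_j,y-w_j\rangle-\mu_m\|y-w_j\|^2\\&=\|y-w_{j+m}\|^2-(1+\mu_m)\|y-w_j\|^2-\|D_mw_j\|^2.\end{aligned}$$

Average over $1\le j\le N$, telescope, and use $sD_my=u-y$. We obtain

$$\begin{aligned}2\langle y-u,y-\bar w\rangle&\le s\Big(\frac mN+\mu_m\Big)\max_{j\le N}\|y-w_j\|^2+\frac{sL^2d^2}{t^2}\\&\lesssim Q^{-1/2}\big(r+d+d(s)\big)^2.\end{aligned} \tag{2.9}$$

First take $s=t$, so that $y=w$. Averaging (2.4) over $1\le n\le N$ and using (2.9), we find

$$\frac\theta2\|w-\bar w\|^2\le\langle w-\bar w,w-u\rangle+r^2+rd+\frac{d^2}{Q}\lesssim Q^{-1/2}d^2+Q^{1/2}r^2.$$

Next take $s=t^{3/2}$. The left side of (2.9) is at least $d(s)^2-\|u-\bar w\|^2$. Since $\|u-\bar w\|\le d+\|w-\bar w\|$, it follows that

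$$d(s)\le d+cQ^{-1/4}\big(d+d(s)\big)+cQ^{1/4}r.$$

Put $a=(3/2)^{1/300}$, and fix $Q$ so large that this implies

$$d(t^{3/2})\le a\,d(t)+Qr.$$

Let $\lambda_i=\lambda^{(2/3)^i}$, and let $k\ge0$ be the first index with $\lambda_k<Q^{3/2}$. Then $d(\lambda_k)\le2Q^{3/2}r$ by (2.7). If $k\ge1$, then $\lambda_k\ge Q\ge3$, so in every case $(3/2)^k\le1+\log\lambda$. The recursion gives $d(\lambda)\lesssim a^kr$, which is the assertion. □

We now find a point that is almost fixed by three prescribed powers. It is used only in the analysis and is never computed.

**Lemma 2.4** *Let $E\ge2$ be an integer and $\Lambda=E^{E+1}$. Suppose that (2.8) holds with $\lambda=\Lambda$ for each $m\in\{m_1,m_2,m_3\}$. Let $x\in C$ and $d=E^{1/96}\rho(x,N)$. Then there is $p\in C$ such that*

$$\|p-x\|\lesssim d,\qquad\|D_{m_i}p\|\lesssim E^{-1/8}d\quad(i=1,2,3).$$

*Proof* Put $\Gamma=(1+\log\Lambda)^{1/300}$, so that $\Gamma^3\lesssim E^{1/96}$. Take $u\in C$ and $m\in\{m_1,m_2,m_3\}$. Let $e=\Gamma\rho(u,N)$ and $y_i=J^m_{E^i}u$ for $1\le i\le E+1$. By Lemma 2.3, $\|y_i-u\|\lesssim e$.

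Let $i\le E$, $0\le n\le N$ and $w=S^ny_{i+1}$. Then $\|y_i-w\|\lesssim e$ and $\|D_mw\|\lesssim eE^{-i-1}$. Since $E^i\mu_m\le1/E$, inequality (2.3) gives

$$\langle y_i-u,y_i-w\rangle\le E^i\big(\|D_mw\|\|y_i-w\|+\mu_m\|y_i-w\|^2\big)\lesssim\frac{e^2}{E}. \tag{2.10}$$

For $n=0$, this yields

$$\|y_{i+1}-y_i\|^2\le\|y_{i+1}-u\|^2-\|y_i-u\|^2+\frac{ce^2}{E}.$$

Summing, we find an $i\le E$ with $\|y_{i+1}-y_i\|\lesssim eE^{-1/2}$. Put $u'=y_{i+1}$. Replacing $y_i$ by $u'$ in (2.10) gives $\langle u'-u,D_nu'\rangle\lesssim e^2E^{-1/2}$ for all $n\le N$. By (2.4),

$$\|D_nu'\|^2\lesssim e^2E^{-1/2}+e\|D_nu\|,\quad n\in\{m_1,m_2,m_3\}. \tag{2.11}$$

Moreover, $\|u'-u\|\lesssim e$, $\rho(u',N)\lesssim e$ and $\|D_mu'\|\lesssim e/E$.

Starting from $x$, perform the step $u\mapsto u'$ with $m=m_1,m_2,m_3$ in turn, and call the result $p$. In all three steps, $e\lesssim\Gamma^3\rho(x,N)\lesssim d$. The residual of $D_{m_i}$ is at most $cd/E$ after its own step. By (2.11), it is at most $cdE^{-1/4}$ one step later and at most $cdE^{-1/8}$ two steps later. □

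Three powers turn out to be enough to control all powers in a long range.

**Lemma 2.5** *There is an integer $G\ge2$, depending only on $L$, with the following property. Let $n\ge G$ be an integer with $G\sigma(n)\le1$. From any $x\in C$, at most $Gn$ evaluations produce $z\in C$ such that*

$$\|z-x\|\le G\rho(x,Gn),\qquad\rho(z,n)\le\tfrac12\rho(x,Gn).$$

*Proof* Let $K\ge2$ be an integer to be fixed below, and put $E=K^{24}$ and $\Lambda=E^{E+1}$. We take $G$ sufficiently large in terms of $K$ and $L$. In this proof, the constants $c$ depend on neither $K$ nor $G$. Put $N=Gn$, $r=\rho(x,N)$ and $d=K^{1/4}r$.

At least $n/(2K!)$ integers in $(2n,3n]$ are congruent to $1$ modulo $K!$, and $\sum_{j\le3n}\mu_j\le3n/G$. Choose one of them, $q$, with $\mu_q\le6K!/G$. Let

$$\bar D=\frac1q\sum_{j=1}^qD_j,\qquad y+K\bar Dy=x,\qquad\xi^2=\frac1q\sum_{j=1}^q\|D_jy\|^2.$$

The point $y$ exists, and $\|y-x\|\le2Kr$ by (2.7). We show that $\xi$ is small.

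Choose $a,b$ independently and uniformly from $\{1,\dots,q\}$. For $0\le i<K$, let $n_i\in\{1,\dots,q\}$ be congruent to $a+ib$ modulo $q$. The integers $1,\dots,K-1$ are invertible modulo $q$, so the $n_i$ are uniformly distributed and pairwise independent. Therefore $g=\frac1K\sum_iD_{n_i}y$ satisfies

$$\mathbb Eg=\bar Dy,\qquad\mathbb E\|g-\bar Dy\|^2\le\frac{\xi^2}{K}. \tag{2.12}$$

Call $(a,b)$ *good* if $Q\Lambda\max\{\mu_a,\mu_b\}\le1$. By Markov's inequality, the other pairs have probability at most $2Q\Lambda/G\le K^{-2}$. For a good pair, Lemma 2.4 applies to the exponents $a,b,q$. It gives $p=p(a,b)$ with

$$\|p-x\|\lesssim d,\qquad\|D_ap\|+\|D_bp\|+\|D_qp\|\lesssim K^{-3}d.$$

Since $a+ib=n_i+lq$ with $0\le l\le i$, it follows from (2.5) that

$$\|D_{n_i}p\|\le\|D_ap\|+L\|D_{ib}p\|+L\|D_{lq}p\|\lesssim K^{-2}d.$$

For the other pairs, put $p=x$. We then always have $\|p-x\|\lesssim d$, $\|y-p\|\lesssim Kd$ and $\|D_{n_i}p\|\lesssim d$. In addition,

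$$\mathbb E\|D_{n_i}p\|\lesssim K^{-2}d,\qquad\mathbb E\mu_{n_i}\le\frac1G\le K^{-3}.$$

Apply (2.4) with $u=p$ and exponent $n_i$, average over $i$, and take expectations. This gives

$$\frac\theta2\xi^2\le\mathbb E\langle g,y-p\rangle+\frac{cd^2}{K}.$$

The points $x$ and $y$ are not random, and $\langle x-y,y-p\rangle\le\frac14\|x-p\|^2$. Hence (2.12) yields

$$\mathbb E\langle g,y-p\rangle=\frac1K\mathbb E\langle x-y,y-p\rangle+\mathbb E\langle g-\bar Dy,x-p\rangle\lesssim\frac{d^2}{K}+\frac{\xi d}{\sqrt K}.$$

Thus $\xi\lesssim d/\sqrt K=K^{-1/4}r$, and (2.6) gives $\rho(y,n)\lesssim K^{-1/4}r$.

Fix $K$ so that $\rho(y,n)\le r/4$. Let $z$ approximate $y$ with relative accuracy $1/(8KL)$. Then $\|z-y\|\le r/(4L)$, so $\rho(z,n)\le r/2$ and $\|z-x\|\le(2K+1)r$. The number of iterations depends only on $K$ and $L$, and each takes $q\le3n$ evaluations. This proves the lemma for large $G$. □

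Lemma 2.5 halves the orbit radius but divides the time range by $G$. The last lemma reduces the two in almost the same proportion.

**Lemma 2.6** *There is $\nu\ge1$, depending only on $L$, with the following property. Let $h\ge2$ and $M\ge h^\nu$ be integers with $\sigma(Mh^{-\nu})\le h^{-\nu}$. From any $x\in C$, at most $ch^2M$ evaluations produce $y\in C$ such that $\|y-x\|\lesssim h^2\rho(x,M)$ and*

$$\rho(y,t)\le\frac tM\big(\rho(x,M)+c\rho(x,M/h)\big)+\frac ch\rho(x,M),\quad0\le t\le M. \tag{2.13}$$

*Proof* Put $r=\rho(x,M)$ and $b=\rho(x,M/h)\le r$. Let $k$ be the least integer with $2^k\ge h^3$, and put

$$\lambda=hG^k,\qquad m_0=\Big\lfloor\frac{M}{Q\lambda^2}\Big\rfloor.$$

Since $\lambda\le h^c$, we have $m_0\ge1$ if $\nu$ is large. Choose an integer $m\in(m_0/2,m_0]$ with $\mu_m\le2\sigma(m_0)$, and put

$$\ell=Q\lambda m,\qquad n=\lfloor M/m\rfloor,\qquad n'=h^2n.$$

Then $G^k\ell\le M/h$ and $Q\lambda^2\le n\le M/m\le4Q\lambda^2$. The numbers $G$, $Q$, $M/m$ and $n'$ are bounded by a fixed power of $h$. For large $\nu$, we therefore have $m\ge Mh^{-\nu}$ and

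$$\max\{G,Q,h^2\}\,\sigma(m)\le1,\qquad hn'\mu_m\le1. \tag{2.14}$$

First, we construct a point that moves slowly under $S^m$. Apply Lemma 2.5 successively with the integers $G^{k-1}\ell,\dots,G\ell,\ell$. At most $2G^k\ell\le M$ evaluations give $z$ with

$$\|z-x\|\le2Gb,\qquad\rho(z,\ell)\le h^{-3}r.$$

Lemma 2.3, with $N=\ell$, gives $\|J^m_\lambda z-z\|\lesssim(1+\log\lambda)h^{-3}r\lesssim h^{-2}r$. Let $w_0$ approximate $J^m_\lambda z$ with relative accuracy $1/\lambda$. This takes at most $cm\lambda\log\lambda\lesssim M$ evaluations, and

$$\|w_0-z\|\lesssim h^{-2}r,\qquad\|D_mw_0\|\lesssim h^{-2}r/\lambda.$$

Put $w_i=S^{im}w_0$. For all $i\ge0$,

$$\|D_mw_i\|^2\lesssim\frac{r^2}{h^2n'},\qquad\rho(w_i,2m)\lesssim\frac r{h^2},\qquad\rho(w_i,M)\lesssim r. \tag{2.15}$$

Iterating (2.1) for the exponent $m$, and using (2.5) and (2.14), we get, for $u,v\in C$ and $i\le2n'$,

$$\|S^{im}u-S^{im}v\|^2\le(1+2i\mu_m)\Big(\|u-v\|^2+iL^2\big(\|D_mu\|+\|D_mv\|\big)^2\Big). \tag{2.16}$$

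Take $u=w_n$ and $v=w_0$, and note that $\|w_n-w_0\|\le r+L\|w_0-x\|$. We obtain

$$\|w_{i+n}-w_i\|\le r':=r+cb+\frac{cr}{h},\quad0\le i\le2n'. \tag{2.17}$$

Next, we average over a segment whose variance is nearly stationary. Let

$$\bar w_i=\frac1n\sum_{j=0}^{n-1}w_{i+j},\qquad V_i=\frac1n\sum_{j=0}^{n-1}\|w_{i+j}-\bar w_i\|^2.$$

Then $V_i\lesssim r^2$ by (2.15), and

$$\frac1n\sum_{j=0}^{n-1}\|w_{i+j}-v\|^2=V_i+\|\bar w_i-v\|^2,\quad\forall v\in H. \tag{2.18}$$

Let $\tau$ be the smallest minimizer of $V_i+iV_0/n'$ over $0\le i\le2n'$. Then $\tau\le n'$ and

$$V_\tau-V_{\tau+i}\le\frac{iV_0}{n'},\quad0\le i\le n. \tag{2.19}$$

Put $y=\bar w_\tau$. Finding it takes at most $3n'm\le3h^2M$ further evaluations. Also $\|y-w_0\|\le\rho(w_0,2h^2M)\lesssim h^2r$, so $\|y-x\|\lesssim h^2r$.

Average (2.1), for the exponent $m$, over the pairs $(w_{\tau+j},y)$ with $0\le j<n$. By (2.18) and (2.19),

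$$\|\bar w_{\tau+1}-S^my\|^2\le\frac{V_0}{n'}+\mu_mV_\tau+\kappa\Big(\|D_my\|+\sup_i\|D_mw_i\|\Big)^2.$$

Since $\|\bar w_{\tau+1}-y\|\le\sup_i\|D_mw_i\|$, this gives $\|D_my\|\le\sqrt\kappa\,\|D_my\|+cr/\sqrt{n'}$. As $1-\sqrt\kappa\ge\theta$, we conclude that $\|D_my\|^2\lesssim r^2/n'$.

Now average (2.16) over the same pairs. For $0\le i\le n$,

$$\|\bar w_{\tau+i}-S^{im}y\|^2\le V_\tau-V_{\tau+i}+2i\mu_mV_\tau+\frac{cir^2}{n'}\lesssim\frac{r^2}{h^2}.$$

Since $\bar w_{j+1}-\bar w_j=(w_{j+n}-w_j)/n$, it follows from (2.17) that

$$\|D_{im}y\|\le\frac inr'+\frac{cr}{h},\quad0\le i\le n. \tag{2.20}$$

Finally, we treat exponents that are not multiples of $m$. Apply (2.4) with $u=w_{\tau+j}$, and average over $0\le j<n$ and over the exponents $1,\dots,2m$. The inner products average to zero because $y=\bar w_\tau$. By (2.14), (2.15) and (2.6),

$$\rho(y,m)^2\lesssim\frac1{2m}\sum_{l=1}^{2m}\|D_ly\|^2\lesssim\frac{r^2}{h^2}.$$

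Write an integer $l\le t$ as $l=im+j$ with $0\le j<m$. Then $i\le n$ and $i/n\le t/M+1/n\le t/M+1/h$. Since $\|D_ly\|\le\|D_{im}y\|+L\rho(y,m)$, inequality (2.20) proves (2.13). □

## 3 Main results

In this section, the constants $c$ depend only on $\kappa,\Theta,\gamma$, unless otherwise stated.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $S:C\to C$ be an asymptotically $\kappa$-strict pseudocontraction with known constants.*

(a) *Assume (H). There is a deterministic procedure which, from $x\in C$ and an integer $M\ge1$, uses at most $cM$ evaluations of $S$ and returns $u=\Pi_Mx\in C$ such that*

$$\|u-x\|\le c\rho(x,M),\qquad\|u-Su\|\le\frac{c}{M}\rho(x,M).$$

(b) *Without (H), the same holds for every $\eta\in(0,\frac12]$ with $c/M$ replaced by $c/M^{1-\eta}$. In this case $c$ depends on $\eta$, $\kappa$ and $\{k_n\}$.*

*Proof* By rounding down, we may assume that $M=2^l$.

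(a) Take $L=\theta^{-1}+1+\Theta$. Summing (H) over dyadic intervals gives $\sigma(t)\lesssim t^{-\min\{\gamma,1/2\}}$ for $t\ge1$. Hence there is an integer $s\ge4$, depending only on $\kappa,\Theta,\gamma$, such that Lemma 2.6 applies to any integers $h\ge2$ and $M'\ge h^s$. If $l\le s$, return $x$. Otherwise put $M_j=2^{l-j}$ and, for $0\le j\le l-s$,

$$h_j=2^{\,1+\lfloor\min\{j,\;l-s-j\}/s\rfloor}.$$

Consecutive $h_j$ differ by a factor of at most two, and

$$h_j^s\le M_j,\qquad h_j^2\le4\cdot2^{j/2},\qquad\sum_j\frac1{h_j}\le2s. \tag{3.1}$$

Let $x_0=x$, and obtain $x_{j+1}$ from $x_j$ by Lemma 2.6 with $M_j$ and $h_j$. Put

$$a_j=\max_{0\le i\le j}2^i\rho(x_i,M_i).$$

We claim that

$$2^j\rho(x_j,M_j/h_j)\lesssim a_j/h_j. \tag{3.2}$$

For $j=0$, this holds because $h_0=2$. For $j\ge1$, it follows from (2.13) for the preceding step, with $t=M_j/h_j$.

Now use (2.13) for step $j$, with $t=M_j/2$. Together with (3.2), it gives

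$$a_{j+1}\le\Big(1+\frac c{h_j}\Big)a_j. \tag{3.3}$$

By (3.1), $a_j\lesssim a_0=\rho(x,M)$ throughout. Return $u=x_{l-s+1}$. Then

$$\|u-Su\|\le\rho(u,2^{s-1})\lesssim2^{-l}a_0,\qquad\|u-x\|\lesssim\sum_jh_j^22^{-j}a_j\lesssim a_0.$$

The number of evaluations is at most $c\sum_jh_j^2M_j\lesssim M$.

(b) Use a constant $h_j=h$. Then $a_1\lesssim a_0$, and (3.2) and (3.3) hold for $j\ge1$ with constants depending only on $L$. Choose $h$ so that the factor in (3.3) is at most $2^\eta$. Since $\sigma(t)\to0$, Lemma 2.6 applies whenever $M_j\ge M_*$, for some $M_*\ge2$ depending on $h$, $L$ and $\sigma$.

Return $u=x_j$ for the first $j\ge0$ with $M_j<M_*$. Up to that index, $\rho(x_j,M_j)\lesssim2^{-j(1-\eta)}a_0$. At that index, $M_j\ge1$ and $2^j>M/M_*$, which gives the residual bound. The displacements and the costs are bounded by convergent geometric series. □

We next insert this procedure into a hybrid algorithm.

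**Theorem 3.2** *Let $S:C\to C$ be an asymptotically $\kappa$-strict pseudocontraction satisfying (H). Let $F$ satisfy (A1)-(A4), and let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively. Suppose that $\Omega\ne\emptyset$. Let $M_n$ be positive integers with $\sum_nM_n^{-\gamma}\le2$. From $x_1\in C$, define*

$$\begin{cases}z_n=T_\alpha(x_n-\alpha Ax_n),\\[2pt] y_n=P_C(z_n-\beta Bz_n),\\[2pt] x_{n+1}=(1-\theta)y_n+\dfrac{\theta}{2M_n}\displaystyle\sum_{j=2M_n}^{4M_n-1}S^jy_n,\\[2pt] u_n=\Pi_{M_n}y_n.\end{cases}$$

*Step $n$ takes at most $cM_n$ evaluations of $S$. The sequences $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $\Omega$, and*

$$\sum_{n=1}^\infty\Big(\operatorname{res}(u_n)^2+M_n^2\|u_n-Su_n\|^2\Big)\le c\operatorname{dist}(x_1,\Omega)^2. \tag{3.4}$$

*Proof* The count follows from Theorem 3.1. Let $p\in\Omega$. By (2.3),

$$\|y-\theta D_jy-p\|^2\le(1+\theta\mu_j)\|y-p\|^2-\theta^2\|D_jy\|^2. \tag{3.5}$$

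Put $e_n=\|x_n-z_n\|+\|z_n-y_n\|+\rho(y_n,M_n)$. Average (3.5) at $y=y_n$ over $2M_n\le j<4M_n$. Using (H), (2.2) and (2.6), we obtain

$$\|x_{n+1}-p\|^2\le(1+\Theta M_n^{-\gamma})\|x_n-p\|^2-c^{-1}e_n^2.$$

Divide by $\prod_{i\le n}(1+\Theta M_i^{-\gamma})\le\exp(2\Theta)$ and telescope. This shows that $\lim_n\|x_n-p\|$ exists and that $\sum e_n^2\lesssim\|x_1-p\|^2$.

By Theorem 3.1, $u_n$ is within $ce_n$ of $x_n$ and $z_n$, and $M_n\|u_n-Su_n\|\lesssim e_n$. Since $U_A$ and $U_B$ are nonexpansive, also $\operatorname{res}(u_n)\lesssim e_n$. This proves (3.4).

The sequences $\{x_n\}$ and $\{u_n\}$ are bounded, and their difference tends to zero. Lemma 2.2, applied to $S$, $U_A$ and $U_B$, places all their weak cluster points in $\Omega$. If $p$ and $p'$ are two such points, then $\|x_n-p\|^2-\|x_n-p'\|^2$ converges. Hence $\langle x_n,p-p'\rangle$ converges, which forces $p=p'$, as in Opial's argument [19]. □

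The resulting cost is optimal in order.

**Theorem 3.3** *Fix $\kappa\in[0,1)$ and $\Theta,\gamma>0$, and let $0<\varepsilon\le\delta\le R/30$. For the problems of Theorem 3.2 with $\operatorname{dist}(x_1,\Omega)\le R$, consider the task of finding $u\in C$ with*

$$\|u-Su\|\le\varepsilon,\qquad\operatorname{res}(u)\le\delta. \tag{3.6}$$

*Put*

$$N_*=\Big(\frac R\delta\Big)^{2+2/\gamma}+\frac{R^2}{\varepsilon\delta}.$$

(a) *A deterministic algorithm achieves (3.6) with at most $cN_*$ evaluations of $S$ and $c(R/\delta)^2$ evaluations of $U_A$ and $U_B$.*

(b) *In a Euclidean space of sufficiently large dimension, every randomized algorithm using at most $N_*/c$ evaluations of $S$ fails with probability greater than $\frac12$ on some instance. One may take $C=H$, $F=0$, $A=0$, and a known orthogonal projection $B$ of rank one. The mapping $S$ may be taken asymptotically nonexpansive, with known constants satisfying $\mu_n\le\Theta n^{-\gamma}$ and, if $\gamma=1$, also $\sum\mu_n\le\Theta$.*

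*Proof* (a) Let $c_0$ be the constant in (3.4), and put

$$n_0=\lceil c_0R^2/\delta^2\rceil,\qquad M=\big\lceil\max\{n_0^{1/\gamma},\delta/\varepsilon\}\big\rceil.$$

Run $n_0$ steps with $M_n=M$. This is permitted because $n_0M^{-\gamma}\le1$. Some term of (3.4) with $n\le n_0$ is at most $\delta^2$, and the corresponding $u_n$ satisfies (3.6). It is identified by evaluating the residuals. The total cost is at most $cn_0M\lesssim N_*$.

(b) By scaling, assume that $R=1$, and take $x_1=0$. Put

$$b=15\delta\le\frac12,\qquad g=\frac\varepsilon\delta\le1,\qquad m=\bigg\lfloor\frac1{2b^2}\max\Big\{\frac1g,\Big(\frac\Theta{b^2}\Big)^{1/\gamma}\Big\}\bigg\rfloor.$$

Then $m\ge2$ and $N_*\lesssim m$. We show that $\lfloor m/2\rfloor$ evaluations do not suffice.

First, we define the instances. Let $a=m^{-1/2}$, $\zeta=a/(100m)$ and $q=1-1/m$. Take an integer $K>2m\zeta^{-2}$, and let $H=(\mathbb R^K)^m\times\mathbb R$. For $1\le j\le m$, choose $f_j$ independently and uniformly among the $K$ standard basis vectors of the $j$th block. Let $P$ be the projection onto the unit ball of $(\mathbb R^K)^m$, and define

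$$\Phi v=af_1+q\sum_{j=1}^{m-1}\big(\langle Pv,f_j\rangle-\zeta\big)_+f_{j+1}.$$

This is a $q$-contraction. Its fixed point is $p=\sum_jp_jf_j$, where $p_1=a$ and $p_{j+1}=q(p_j-\zeta)_+$. Indeed, $0\le p_j\le a$, so $\|p\|\le1$ and $Pp=p$. Since $q^{m-1}\ge\exp(-1)$,

$$p_j-\zeta\ge aq^{j-1}-j\zeta\ge a/3. \tag{3.7}$$

Put $\varphi(v)=\min\{\|Pv-p\|,\frac15\}$ and

$$S(v,w)=\big(\Phi v,\ (1-g)w+gb\varphi(v)\big),\qquad B(v,w)=(0,w),\qquad\beta=1.$$

With $F=0$ and $A=0$, we have $\Omega=\{(p,0)\}$ and $\operatorname{res}(v,w)=|w|$.

Next, we check the constants. Suppose two points differ by $(\Delta v,\Delta w)$, and let $t=1-(1-g)^n\le\min\{1,gn\}$. After $n$ steps, their first components differ by at most $q^n\|\Delta v\|$. Their second components differ by at most $(1-t)|\Delta w|+tb\|\Delta v\|$. Their squared distance is therefore at most

$$(q^{2n}+tb^2)\|\Delta v\|^2+(1-t)|\Delta w|^2.$$

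Since $q^{2n}\le1-\frac12\min\{1,n/m\}$, inequality (2.1) holds with $\kappa=0$ and

$$\mu_n=\Big(b^2\min\{1,gn\}-\tfrac12\min\{1,n/m\}\Big)_+.$$

If $2b^2m\le1/g$, all $\mu_n$ vanish. Otherwise $2b^2m\le(\Theta/b^2)^{1/\gamma}$. In that case $\mu_n\le b^2$ for all $n$, and $\mu_n=0$ for $n\ge2b^2m$. Hence $\mu_n\le\Theta n^{-\gamma}$, and for $\gamma=1$ we have $\sum\mu_n\le2b^4m\le\Theta$.

Finally, we bound the probability of success. Regard the output as one more query. Call the $i$th query $(v,w)$, where $i\le m/2+1$, *blind* if $\langle Pv,f_j\rangle\le\zeta$ for all $j\ge i$. For a blind query, (3.7) gives

$$\|Pv-p\|\ge\frac a3\sqrt{\frac m2}>\frac15.$$

Thus $\varphi(v)=\frac15$, and only the terms with $j<i$ contribute to the sum defining $\Phi v$.

Run the algorithm against a simulated oracle that answers the $i$th query with $\varphi=\frac15$ and with this truncated sum. The $i$th simulated query is independent of $f_i,\dots,f_m$. At most $\zeta^{-2}$ coordinates of $Pv$ exceed $\zeta$, so this query fails to be blind with probability at most $\zeta^{-2}/K$. There are at most $m$ queries. With probability greater than $\frac12$, all of them are blind, and the simulated run is then the true run.

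In that event, an output $u=(v,w)$ with $|w|\le\delta$ satisfies

$$\|u-Su\|\ge g|w-b/5|=g|w-3\delta|\ge2\varepsilon.$$

So (3.6) fails with probability greater than $\frac12$ on average over $f_1,\dots,f_m$, and hence for some choice of them. □

**Remark 3.4** The constants in Theorem 3.1 are independent of the dimension, but those supplied by our proof are very large. The theorem identifies the optimal order and is not a claim of practical speed. We do not know whether $\eta$ can be removed from part (b). The proof also uses $\kappa<1$ essentially and does not cover $\kappa=1$.

For the fixed point problem alone, we obtain the following.

**Corollary 3.5** *Let $S:C\to C$ be an asymptotically $\kappa$-strict pseudocontraction with known constants and with a fixed point within distance $R$ of a given $x\in C$. Under (H), at most $N$ evaluations give $u\in C$ with*

$$\|u-Su\|\le cR/N.$$

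*No deterministic algorithm has a better dimension-free worst-case order. Without (H), the bound $c'R/N^{1-\eta}$ holds for every $\eta>0$, with $c'$ depending on $\eta$, $\kappa$ and $\{k_n\}$.*

*Proof* We have $\rho(x,M)\le LR$ for every $M$. Apply Theorem 3.1 with $M$ proportional to $N$, or return $x$ if $N$ is small. The class contains all nonexpansive mappings. For these, every deterministic algorithm has worst-case residual at least a constant multiple of $R/N$ in sufficiently large dimension [9]. □

When the two tolerances are equal, the growing powers in [5] are not wasteful.

**Corollary 3.6** *For the problems of Theorem 3.3 with $\sum(k_n-1)\le\Theta$ and $\varepsilon=\delta$, the dimension-free worst-case number of evaluations of $S$ has exact order $(R/\varepsilon)^4$. It is attained by the best iterate of the following error-free case of the algorithm of [5]:*

$$z_n=U_Ax_n,\qquad y_n=U_Bz_n,\qquad x_{n+1}=\tfrac12x_n+\tfrac12\big((1-\theta)y_n+\theta S^ny_n\big).$$

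*Proof* The lower bound is Theorem 3.3(b) with $\gamma=1$. For the upper bound, put $e_n=\|x_n-z_n\|+\|z_n-y_n\|+\|D_ny_n\|$. By (2.2) and (3.5),

$$\|x_{n+1}-p\|^2\le k_n\|x_n-p\|^2-c^{-1}e_n^2,\quad\forall p\in\Omega,$$

so $\sum e_n^2\lesssim R^2$. Each of $\operatorname{res}(x_n)$, $\|D_nx_n\|$ and $\|x_{n+1}-x_n\|$ is at most $ce_n$. By (2.5),

$$\|x_n-Sx_n\|\le\|D_{n+1}x_n\|+L\|D_nx_n\|\lesssim e_n+e_{n+1}.$$

Hence one of the first $c(R/\varepsilon)^2$ iterates satisfies (3.6). Computing them and their residuals takes at most $c(R/\varepsilon)^4$ evaluations. □

Theorem 3.1 does not assume a fixed point, so it also gives an existence criterion.

**Corollary 3.7** *An asymptotically strict pseudocontraction $S$ of a nonempty closed convex, possibly unbounded, subset of a real Hilbert space has a fixed point if and only if some orbit $\{S^nx\}$ is bounded.*

*Proof* Necessity is clear. If $\{S^nx\}$ is bounded, then $\sup_M\rho(x,M)<\infty$. Theorem 3.1(b) gives a bounded sequence $\{u_M\}$ with $u_M-Su_M\to0$. By Lemma 2.2, each of its weak cluster points is fixed by $S$. □

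## References

1. Goebel, K, Kirk, WA: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171-174 (1972)
2. Qihou, L: Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings. Nonlinear Anal. **26**, 1835-1842 (1996)
3. Schu, J: Weak and strong convergence to fixed points of asymptotically nonexpansive mappings. Bull. Aust. Math. Soc. **43**, 153-159 (1991)
4. Kim, TH, Xu, HK: Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions. Nonlinear Anal. **68**, 2828-2836 (2008)
5. Hao, Y: Weak convergence theorems of a hybrid algorithm in Hilbert spaces. J. Inequal. Appl. **2014**, 378 (2014)
6. Kohlenbach, U, Leuştean, L: Asymptotically nonexpansive mappings in uniformly convex hyperbolic spaces. J. Eur. Math. Soc. **12**, 71-92 (2010)
7. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640-660 (2017)
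8. Lieder, F: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405-418 (2021)
9. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning. PMLR, vol. 162 (2022)
10. Samadi, S, Yousefian, F: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511
11. Goebel, K, Kirk, WA: A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. Stud. Math. **47**, 135-140 (1973)
12. Brezis, H: Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert. North-Holland, Amsterdam (1973)
13. Baillon, JB: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C. R. Acad. Sci. Paris Sér. A **280**, 1511-1514 (1975)
14. Chor, B, Goldreich, O: On the power of two-point based sampling. J. Complex. **5**, 96-106 (1989)
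15. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
16. Woodworth, B, Srebro, N: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems, vol. 29 (2016)
17. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
18. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
19. Opial, Z: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591-597 (1967)
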